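# A Short Proof and a Correction of the ScoreFusion Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ye, Blanchet and Si bound the total variation error of ScoreFusion by a sum of four terms. We prove their theorem, as printed, in a few lines. The proof is short because two of its hypotheses, compact support and Lipschitz scores, contradict each other. Once compact support is removed the bound is false, even in dimension one with exact scores. We therefore also prove a corrected theorem, with an overlap and tail condition in place of compact support. The sampler has one further error term, $1-Z$, where $Z$ normalizes the KL barycenter. This term has the right order in our counterexample, and a rejection step removes it. The upper bounds are proved in discrete time, without stochastic calculus.

## 1 INTRODUCTION

This paper aims to give a short and complete account of the main result of Liu et al. (2025), hereafter LYBS. Their method, ScoreFusion, starts from $k$ pre-trained diffusion models. It fits a convex combination of their scores to $n$ target samples and runs the backward diffusion with the combined score. Their Theorem 4 says that the output is close to the target whenever the corresponding KL barycenter is, with a statistical error of order $n^{-1/4}$ in every dimension.

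The only earlier proof we know is that of LYBS. It uses Girsanov's theorem, localization and coupling, and discretization estimates from S. Chen et al. (2023). The printed statement needs none of this. It follows from Tweedie's formula, which also shows that the statement is vacuous. Most of our work therefore goes into finding what is true under consistent hypotheses.

The obstacle is that averaging scores does not in general sample the geometric mean of the densities, contrary to Lemma 6 of LYBS. This phenomenon is known (Du et al., 2023; Bradley and Nakkiran, 2024; Razafindralambo et al., 2026). So is the remedy, which weights each path by an exponential of the disagreement between the drifts. That weight appears in Jaimungal and Pesenti (2024) and, closest to our setting, in Skreta et al. (2025, Proposition 3.1). He et al. (2025) derive such weights from ratios of path measures, and Kim et al. (2026) study their sign and boundedness. Ren et al. (2026) prove stability under score error, with a coverage condition, on discrete state spaces. We claim neither the phenomenon nor the weight. We use the fact that the weight gives an exact identity for the implemented sampler, which reduces the analysis of the fused model to that of one model at a time.

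Our contributions are as follows.

- **The printed theorem.** We prove it from one identity, and show that its hypotheses cannot hold together (Theorem 1).
- **A corrected theorem.** Under consistent hypotheses we prove a four-term bound with one additional term, which a rejection step removes (Theorem 2).
- **A counterexample.** The additional term cannot be omitted for the original sampler (Theorem 3).

We thus do not give a non-vacuous proof of the printed bound for the printed algorithm. Deleting compact support from that statement makes it false.

Section 2 fixes notation and Section 3 describes the algorithms. Section 4 states the upper bounds, Section 5 the counterexample, and Section 6 concludes. The proofs are in the Supplementary Materials and use no result of LYBS.

## 2 PRELIMINARIES AND SETUP

### 2.1 Notations

We identify measures with their densities, so that $\mathrm{TV}(p,q)=\frac12\int|p-q|=\int(p-q)_+$. We write $|\cdot|$ for the Euclidean norm, $\|Y\|=(\mathbb E|Y|^2)^{1/2}$, and $\Delta_k$ for the probability simplex. The letter $\xi$ denotes an independent standard Gaussian. In our own estimates, $\lesssim$ hides constants depending only on the diffusion parameters $a,\sigma$ below.

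### 2.2 Barycenters and Standard Inequalities

The KL barycenter of reference densities $p_1,\dots,p_k$ on $\mathbb R^d$ with weight $\lambda\in\Delta_k$ is

$$\mu_\lambda=\frac1{Z_\lambda}\prod_i p_i^{\lambda_i},\qquad Z_\lambda=\int\prod_i p_i^{\lambda_i}\le1 .$$

Besides the chain rule for KL divergence, the upper bounds use three classical facts.

- *Pinsker's inequality.* $2\,\mathrm{TV}(p,q)^2\le D_{\rm KL}(p\|q)$.
- *Hoeffding's inequality.* Call $Y$ $B$-sub-Gaussian if $\mathbb Ee^{z(Y-\mathbb EY)}\le e^{z^2B^2/2}$ for all real $z$. The average of $n$ independent copies then differs from $\mathbb EY$ by more than $u$ with probability at most $2e^{-nu^2/(2B^2)}$.
- *The log-Sobolev inequality* (Bakry and Émery, 1985; Bobkov and Ledoux, 2000). If $p,q$ are positive $C^1$ densities and $-\log q$ is $m$-strongly convex, then

$$D_{\rm KL}(p\|q)\le\frac1{2m}\,\mathbb E_p|\nabla\log(p/q)|^2. \tag{1}$$

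### 2.3 Background on Diffusion Models

The forward process is the Ornstein–Uhlenbeck process with parameters $a,\sigma>0$. Its transitions are

$$X_{t+u}=e^{-au}X_t+\sqrt{v_u}\,\xi,\qquad v_u=\frac{\sigma^2(1-e^{-2au})}{2a}\le\sigma^2u ,$$

and its stationary law is $\pi=\mathcal N(0,\frac{\sigma^2}{2a}I)$. When $X_0\sim p_i$, the density of $X_t$ is $p_t^i$, its score is $S^i_t=\nabla\log p^i_t$, and the pre-trained estimate of that score is $s^i_t$. When $X_0$ has the target law $\nu$, the density of $X_t$ is $p_t^\nu$. Put $s_t^\lambda=\sum_i\lambda_is^i_t$.

The horizon is $T=Nh$, with step size $h$. Calibration uses times up to $\tilde T$. Outside Theorem 1 we take $h\le\tilde T\le1\le T$.

## 3 KL BARYCENTER AND FUSION METHODS

### 3.1 Geometric Means of Path Laws

The sampler of LYBS starts from $\pi$ and solves the backward equation $dY=(aY+\sigma^2s^\lambda)\,dt+\sigma\,dW$, freezing the score during each step. On the grid, this is the chain

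$$x_N\sim\pi,\qquad x_{l-1}\mid x_l\sim\mathcal N\big(e^{ah}x_l+\theta w\,s^\lambda_{lh}(x_l),\;wI\big), \tag{2}$$

where $w=e^{2ah}v_h$ and $\theta=2/(e^{ah}+1)$. Let $Q_\lambda$ be the density of the path $\mathbf x=(x_0,\dots,x_N)$, and write $Q_i$ when only model $i$ is used.

Let $K(\mathbf x)$ be the product of the $N$ forward transition densities. Then $P_i=p_i(x_0)K$ is the density of $(X_0,X_h,\dots,X_T)$ when $X_0\sim p_i$.

**Proposition 1.** *For every $\lambda\in\Delta_k$,*

$$\prod_iP_i^{\lambda_i}=Z_\lambda\,\mu_\lambda(x_0)K,\qquad \prod_iQ_i^{\lambda_i}=\omega_\lambda Q_\lambda,$$

*where*

$$\omega_\lambda(\mathbf x)=\exp\Big(-\frac{\theta^2w}{2}\sum_{l=1}^N\sum_{i=1}^k\lambda_i\,\big|s^i_{lh}(x_l)-s^\lambda_{lh}(x_l)\big|^2\Big)\in(0,1].$$

### 3.2 Fusion Methods

**Calibration.** Let $X_0\sim\nu$ and let $\tau$ be an independent random time. The population weight $\Lambda^*$ minimizes, over $\Delta_k$, the loss

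$$\mathcal L(\lambda)=\|s^\lambda_\tau(X_\tau)-\nabla\log p^\nu_\tau(X_\tau)\|^2 .$$

LYBS integrate over $[0,\tilde T]$ with a weighting function, but assume accurate scores only on the grid. We therefore let $\tau$ have any law on the grid points of $(0,\tilde T]$.

They leave the empirical loss implicit, and we use denoising score matching (Vincent, 2011). Set

$$U=\frac{e^{-a\tau}X_0-X_\tau}{v_\tau},\qquad A_{ij}(x)=\mathbb E\big[\langle s^i_\tau(X_\tau)-U,\;s^j_\tau(X_\tau)-U\rangle\;\big|\;X_0=x\big].$$

Since $\mathbb E[U\mid\tau,X_\tau]=\nabla\log p_\tau^\nu(X_\tau)$, the loss $\mathcal L(\lambda)$ equals $\lambda^{\mathsf T}\mathbb E[A(X_0)]\lambda$ up to an additive constant. The fitted weight $\hat\Lambda$ minimizes $\lambda^{\mathsf T}\bar A\lambda$ over $\Delta_k$, where $\bar A$ is the average of $A$ over $n$ independent target samples. Theorem 1 does not depend on these conventions.

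**Sampling.** We compare two methods.

- *ScoreFusion* (Algorithm 1 of LYBS) runs (2) with $\lambda=\hat\Lambda$ and returns $x_0$. Its output law, given the data, is $\hat\nu_P$.
- *ScoreFusion with rejection* accepts that run with probability $\omega_{\hat\Lambda}(\mathbf x)$ and otherwise starts again. Its output law is $\hat\nu_R$. The weight uses only scores that the run has already evaluated.

## 4 CONVERGENCE RESULTS

We first recall the hypotheses of LYBS.

**Assumption 1.** *The densities $\nu,p_1,\dots,p_k$ have compact support and second moments at most $M$.*

**Assumption 2.** *There are $L\ge1$ and $m>0$ such that, for all $i$, all $t\in[0,T]$ and all $x,y\in\mathbb R^d$,*

$$m|x-y|\le|S_t^i(x)-S_t^i(y)|\le L|x-y| .$$

*Also $h\lesssim1/L$, and $\mathbb E_{p^i_t}|s^i_t-S^i_t|^2\le\epsilon_{\rm score}^2$ at every grid time $t$.*

**Assumption 3.** *$D_{\rm KL}(\nu\|\mu_{\Lambda^*})\le\epsilon_1^2$.*

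Here $1/m$ is the Lipschitz constant of the inverse score, which LYBS leave unnamed. Their Theorem 4 states that, under Assumptions 1–3, with probability at least $1-\delta$,

$$\mathrm{TV}(\nu,\hat\nu_P)\lesssim(\sigma+1)\epsilon_1+\sigma\sqrt k\,\mathcal O(\tilde T^{1/4})+\mathcal O\big(\sigma\log^{1/4}(1/\delta)\,n^{-1/4}\big)+\mathrm{SE}, \tag{3}$$

where

$$\mathrm{SE}=e^{-T}\max_i\sqrt{D_{\rm KL}(p^i_T\|\pi)}+\sigma\sqrt{kT}\,\big(\epsilon_{\rm score}+L\sqrt{dh}+Lh\sqrt M\big).$$

**Theorem 1 (the printed theorem).** *If $p_1$ has compact support and $S^1_h$ is $L$-Lipschitz, then*

$$\mathrm{TV}(\nu,\hat\nu_P)\le1\le\sigma\,\mathrm{SE}.$$

*In particular, (3) holds under Assumptions 1–3. However, no instance satisfies both Assumption 1 and Assumption 2.*

So the conflict cannot usefully be resolved by asking for Lipschitz scores only at times $t\ge h$, because the bound is then trivial. We keep Assumptions 2 and 3 and replace Assumption 1.

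**Assumption 4.** *(a) Any two densities $f,g$ among $\nu,p_1,\dots,p_k$ satisfy $f\le\kappa g$. (b) For $X_0\sim\nu$, each $A_{ij}(X_0)-A_{11}(X_0)$ is $B$-sub-Gaussian.*

This assumption does not follow from Assumption 1, but it supplies two things that the argument of LYBS uses. Part (a) transfers a score error from the law on which a model was trained to another law. Part (b) is a weak form of the bounded loss needed for their use of McDiarmid's inequality. Section 5 shows that Assumptions 2–4 are consistent.

**Theorem 2 (the corrected theorem).** *Suppose that Assumptions 2, 3 and 4 hold. For $\delta\in(0,1)$, define*

$$\mathcal E=\underbrace{\epsilon_1}_{\text{fit of the barycenter}}+\underbrace{L\sqrt{d\tilde T}}_{\text{calibration window}}+\underbrace{\Big(\frac{\log(2k/\delta)}{n}\Big)^{1/4}}_{\text{statistical error}}+\;\mathrm{SE}_0,$$

$$\mathrm{SE}_0=\max_i\sqrt{D_{\rm KL}(p_T^i\|\pi)}+\sqrt T\,\big(\epsilon_{\rm score}+L\sqrt{dh}\big).$$

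*There is a constant $C$, depending only on $a,\sigma,m,\kappa,B$, such that with probability at least $1-\delta$,*

$$\mathrm{TV}(\nu,\hat\nu_P)\le\underbrace{1-Z_{\hat\Lambda}}_{\text{disagreement of the references}}+\;C\mathcal E,\qquad\quad \mathrm{TV}(\nu,\hat\nu_R)\le C\mathcal E .$$

*Each run of the rejection sampler is accepted with probability at least $(1-C\,\mathrm{SE}_0)/\kappa$.*

The four terms of $\mathcal E$ correspond to those of (3). The factor $\sqrt k$ and the moment $M$ have disappeared, and the second term is at most $\tilde T^{1/4}$ once $\tilde T\le(L^2d)^{-2}$. The statistical term has no explicit dependence on $d$, although $m,\kappa,B$ may depend on $d$ in an application.

Our initialization term is the usual one, which is at most $e^{-aT}\max_i\sqrt{D_{\rm KL}(p_i\|\pi)}$. We do not claim the further factor $e^{-T}$ printed in $\mathrm{SE}$, and we do not track the dependence on $\sigma$.

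## 5 A COUNTEREXAMPLE

Take $d=1$, $k=2$, $a=1$ and $\sigma^2=2$, so that $\pi=\mathcal N(0,1)$. For small $\eta>0$ let

$$\nu=\pi,\qquad p_1(x)=\frac{\pi(x)e^{\eta\sin x}}{c_\eta},\qquad p_2(x)=\frac{\pi(x)e^{-\eta\sin x}}{c_\eta},\qquad c_\eta=\mathbb E\cosh(\eta\sin\xi).$$

The target is exactly the barycenter with equal weights. Use the exact scores and $\tilde T=h$.

**Theorem 3.** *There are absolute constants $c,\eta_0,B>0$ such that the following holds for $0<\eta\le\eta_0$ and $T\ge1$. Assumptions 2–4 are satisfied with $L=2$, $m=\frac12$, $\kappa=e^{2\eta}$ and $\epsilon_1=\epsilon_{\rm score}=0$. Moreover, $1-Z_\lambda\le\eta^2/2$ for all $\lambda$, and almost surely*

$$\liminf_{h\to0}\;\lim_{n\to\infty}\mathrm{TV}(\nu,\hat\nu_P)\ge c\eta^2 .$$

Let $n\to\infty$, then $h\to0$, then $T\to\infty$. Both $\mathcal E$ and the right side of (3) tend to zero, while the error does not. Thus (3) fails without compact support, even if its constants may depend on the three distributions. On this family the term $1-Z_{\hat\Lambda}$ is sharp up to a constant factor. The bias is already present at the population weight $\Lambda^*$, so it is not caused by our choice of empirical loss.

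## 6 CONCLUSION

The ScoreFusion bound is true as printed, but only vacuously. Under consistent hypotheses, calibration does find a good barycenter at the rate $n^{-1/4}$. The sampler then adds a bias of at most $1-Z_{\hat\Lambda}$, which rejection removes. We have not determined how far the overlap condition can be weakened.

# Supplementary Materials

Sections A, B and C prove the results of Sections 3, 4 and 5, respectively.

## A PROOF OF RESULTS IN SECTION 3

*Proof of Proposition 1.* The first identity holds because all $P_i$ share the factor $K$. For the second, let $\bar c=\sum_i\lambda_ic_i$ and apply

$$\sum_i\lambda_i|z-c_i|^2=|z-\bar c|^2+\sum_i\lambda_i|c_i-\bar c|^2$$

in each Gaussian factor of (2), with $z=x_{l-1}-e^{ah}x_l$ and $c_i=\theta w\,s^i_{lh}(x_l)$. ∎

## B PROOF OF RESULTS IN SECTION 4

### B.1 Proof of Theorem 1

Let $p_1$ be supported in $\{|x|\le R\}$ and let $t>0$. Differentiating the Gaussian convolution gives Tweedie's formula,

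$$S^1_t(x)=\frac{e^{-at}\,\mathbb E[X_0\mid X_t=x]-x}{v_t},\qquad\text{so}\qquad|S^1_t(x)|\ge\frac{|x|-R}{v_t}.$$

If $S_t^1$ is $L$-Lipschitz, letting $|x|\to\infty$ gives $L\ge1/v_t\ge1/(\sigma^2t)$. At $t=h$ this yields

$$\sigma\,\mathrm{SE}\ge\sigma^2L\sqrt{kTdh}\ge\sqrt{kdN}\ge1 .$$

Under Assumptions 1 and 2, the inequality $L\ge1/(\sigma^2t)$ would hold for all $t\in(0,T]$, which is impossible. ∎

### B.2 Basic Lemmas

The two lemmas here use only Assumption 2 and concern one model, started from $X_0\sim p_i$. We drop the index $i$ from $p_t^i$, $S_t^i$ and $s_t^i$. Treating the score as a conditional expectation follows H. Chen et al. (2023); see also Conforti et al. (2023).

**Lemma 1.** *For $t\in[0,T]$, the function $-\log p_t$ is $m$-strongly convex and $\|S_t(X_t)\|\le\sqrt{Ld}$. If also $0<u\le1$ and $t+u\le T$, then*

$$\|S_{t+u}(X_{t+u})-S_t(X_t)\|\lesssim L\sqrt{du}.$$

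*Proof.* For $t>0$, the density $p_t$ is smooth, positive and vanishes at infinity, so it attains a maximum. The largest eigenvalue of $\nabla^2\log p_t$ is nonpositive there. This eigenvalue is continuous in $x$ and, by Assumption 2, never lies in $(-m,m)$. It is therefore at most $-m$ everywhere. Since $p_0$ is continuous and positive, $\log p_t\to\log p_0$ pointwise as $t\downarrow0$, which gives the case $t=0$.

In particular, $p_t$ has Gaussian tails. Integration by parts gives $\|S_t(X_t)\|^2=-\mathbb E\operatorname{div}S_t(X_t)\le Ld$.

The variable $e^{au}X_{t+u}=X_t+e^{au}\sqrt{v_u}\,\xi$ has density $p_t*\phi$ for a Gaussian density $\phi$, and $\nabla(p_t*\phi)=(p_tS_t)*\phi$. Hence

$$e^{-au}S_{t+u}(X_{t+u})=\mathbb E[S_t(X_t)\mid X_{t+u}].$$

A conditional expectation is the best predictor in mean square, so

$$\|S_t(X_t)-e^{-au}S_{t+u}(X_{t+u})\|\le\|S_t(X_t)-S_t(e^{au}X_{t+u})\|\le Le^{au}\sqrt{d\,v_u}\lesssim L\sqrt{du}.$$

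Removing the factor $e^{-au}$ costs at most $au\sqrt{Ld}\lesssim L\sqrt{du}$. ∎

The next estimate is of the kind proved by S. Chen et al. (2023) and H. Chen et al. (2023). We give a direct proof. The discrete chain rule is a standard starting point (see Li and Yan, 2024), and log-Sobolev inequalities appear in the study of reverse kernels by Huang et al. (2024).

**Lemma 2.** *$D_{\rm KL}(P_i\|Q_i)\lesssim\mathrm{SE}_0^2$.*

*Proof.* Let $t=lh$. Given $x_l=y$, the densities of $x_{l-1}=x$ under $P_i$ and $Q_i$ are proportional to

$$p_{t-h}(x)\,e^{-|x-e^{ah}y|^2/(2w)}\qquad\text{and}\qquad e^{-|x-e^{ah}y-\theta ws_t(y)|^2/(2w)} .$$

The quadratic terms in $x$ cancel in the log-ratio, whose gradient is $S_{t-h}(x)-\theta s_t(y)$. Both path laws are Markov in reverse time. The chain rule, followed by (1) with convexity constant $1/w$, gives

$$D_{\rm KL}(P_i\|Q_i)\le D_{\rm KL}(p_T\|\pi)+\frac w2\sum_{t=h,2h,\dots,T}\|S_{t-h}(X_{t-h})-\theta s_t(X_t)\|^2 .$$

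We have $0\le1-\theta\le ah$. By Lemma 1, each norm in the sum is at most

$$\|S_{t-h}(X_{t-h})-S_t(X_t)\|+ah\sqrt{Ld}+\epsilon_{\rm score}\lesssim L\sqrt{dh}+\epsilon_{\rm score}.$$

Finally, $Nw\lesssim T$. ∎

### B.3 Proof of Theorem 2

Let $f$ be any of $\nu,p_1,\dots,p_k$. Assumption 4(a) gives $f/\kappa\le\prod_ip_i^{\lambda_i}\le\kappa f$. Hence, for every $\lambda\in\Delta_k$,

$$Z_\lambda\ge1/\kappa,\qquad\mu_\lambda\le\kappa^2f . \tag{4}$$

**Step 1: sampling.** Fix $\lambda$. Let $G=\mu_\lambda(x_0)K$ be the forward path law of the barycenter, and let $\alpha=\int\omega_\lambda Q_\lambda$ be the acceptance probability. Put $D=\max_iD_{\rm KL}(P_i\|Q_i)$ and $\beta=3\kappa^2\sqrt D$. We claim that

$$\mathrm{TV}(Q_\lambda,G)\le1-Z_\lambda+\beta,\qquad\mathrm{TV}(\omega_\lambda Q_\lambda/\alpha,\,G)\le\beta,\qquad\alpha\ge Z_\lambda(1-\beta). \tag{5}$$

These bounds are trivial if $D>1$, so assume $D\le1$. Set $F=\omega_\lambda Q_\lambda/Z_\lambda$ and $r_i=Q_i/P_i$. Proposition 1 says that $F/G=\prod_ir_i^{\lambda_i}$. By $\log z\le z-1$ and the AM–GM inequality,

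$$\sum_i\lambda_i\log r_i\le\frac FG-1\le\sum_i\lambda_i(r_i-1),$$

and therefore

$$\Big|\frac FG-1\Big|\le\sum_i\lambda_i\big(|r_i-1|+r_i-1-\log r_i\big).$$

The $i$-th bracket is nonnegative, and its mean under $P_i$ is $2\,\mathrm{TV}(P_i,Q_i)+D_{\rm KL}(P_i\|Q_i)$. By (4), $G\le\kappa^2P_i$ for every $i$. Pinsker's inequality now gives

$$\int|F-G|\le\kappa^2(\sqrt{2D}+D)\le\beta .$$

All three claims follow from this. Since $\omega_\lambda\le1$, we have $Q_\lambda\ge Z_\lambda F$, so $(G-Q_\lambda)_+\le(1-Z_\lambda)G+|G-F|$. Integration gives the first claim. Next, $\int F=\alpha/Z_\lambda$ lies within $\beta$ of $1$, which gives the third. It also shows that normalizing $F$ moves it by at most $\beta$ in $L^1$, which gives the second.

**Step 2: calibration.** In this step $X_0\sim\nu$. Since $\nu\le\kappa p_i$, Assumption 2 and Lemma 1 give

$$\rho:=\max_i\|s^i_\tau(X_\tau)-S^i_0(X_0)\|\lesssim\sqrt\kappa\,\Big(\epsilon_{\rm score}+L\sqrt{d\tilde T}\Big).$$

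As $\nabla\log\mu_\lambda=\sum_i\lambda_iS_0^i$, it follows that

$$\|s_\tau^\lambda(X_\tau)-\nabla\log\mu_\lambda(X_0)\|\le\rho\qquad\text{for all }\lambda\in\Delta_k. \tag{6}$$

Let $u=B\sqrt{2\log(2k^2/\delta)/n}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every $\bar A_{ij}-\bar A_{11}$ is within $u$ of its mean. Fix a data set with this property. Up to a constant independent of $\lambda$, the empirical loss is then within $u$ of $\mathcal L$ on all of $\Delta_k$.

The function $s^{\Lambda^*}_\tau(X_\tau)$ is the $L^2$ projection of $\nabla\log p^\nu_\tau(X_\tau)$ onto the convex set $\{s_\tau^\lambda(X_\tau):\lambda\in\Delta_k\}$. Consequently,

$$\|s_\tau^{\hat\Lambda}(X_\tau)-s_\tau^{\Lambda^*}(X_\tau)\|^2\le\mathcal L(\hat\Lambda)-\mathcal L(\Lambda^*)\le2u .$$

By Lemma 1, $-\log\mu_{\hat\Lambda}$ is $m$-strongly convex. Applying (1), (4) and (6) in turn,

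$$D_{\rm KL}(\mu_{\Lambda^*}\|\mu_{\hat\Lambda})\le\frac{\kappa^2}{2m}\,\mathbb E_\nu\Big|\nabla\log\frac{\mu_{\Lambda^*}}{\mu_{\hat\Lambda}}\Big|^2\le\frac{\kappa^2}{2m}\big(\sqrt{2u}+2\rho\big)^2 .$$

Pinsker's inequality and Assumption 3 give

$$\mathrm{TV}(\nu,\mu_{\hat\Lambda})\le\epsilon_1+\frac{\kappa}{\sqrt m}\,(\sqrt u+\rho). \tag{7}$$

**Step 3: conclusion.** The bounds (5) hold for every $\lambda$, hence for $\hat\Lambda$. The $x_0$-marginals of $Q_{\hat\Lambda}$, $\omega_{\hat\Lambda}Q_{\hat\Lambda}/\alpha$ and $G$ are $\hat\nu_P$, $\hat\nu_R$ and $\mu_{\hat\Lambda}$. Taking marginals does not increase total variation. By Lemma 2, $\beta\lesssim\kappa^2\mathrm{SE}_0$, and $\epsilon_{\rm score}\le\mathrm{SE}_0$ because $T\ge1$. Adding (7) proves both error bounds. The acceptance bound follows from (4) and (5). ∎

## C PROOF OF RESULTS IN SECTION 5

We prove Theorem 3. All $O(\cdot)$ constants in this section are absolute. Here $v_t=1-e^{-2t}$. Define

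$$H_t\varphi(x)=\mathbb E\varphi(e^{-t}x+\sqrt{v_t}\,\xi),\qquad\Psi(\eta,z,v)=\log\mathbb E\,e^{\eta\sin(z+\sqrt v\,\xi)} .$$

The function $e^\Psi$ solves the heat equation with smooth, positive, periodic data. So each derivative of $\Psi$ is bounded for $|\eta|\le1$, $z\in\mathbb R$ and $v\in[0,1]$. Also $\Psi=0$ at $\eta=0$.

By reversibility, $p_t^i=\pi\,H_t(p_i/\pi)$. Thus $S^i_t(x)=-x+f^i_t(x)$, where

$$f^1_t(x)=e^{-t}\partial_z\Psi(\eta,e^{-t}x,v_t),\qquad f^2_t(x)=e^{-t}\partial_z\Psi(-\eta,e^{-t}x,v_t).$$

### C.1 The Assumptions Hold

Both $f_t^i$ and $(f_t^i)'$ are $O(\eta)$, which gives Assumption 2 for small $\eta$. The bounds $1\le c_\eta\le e^{\eta^2/2}$ give Assumption 4(a). Jensen's inequality gives $Z_\lambda\ge1/c_\eta\ge1-\eta^2/2$.

For Assumption 4(b), write $f^i=f_h^i(X_h)$. Then

$$A_{ij}(x)-A_{11}(x)=\mathbb E\big[f^if^j-(f^1)^2-(X_h+U)(f^i+f^j-2f^1)\;\big|\;X_0=x\big].$$

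Gaussian integration by parts gives $\mathbb E[Uf^i\mid X_0]=-\mathbb E[(f^i_h)'(X_h)\mid X_0]$. The difference is therefore $O(1+|x|)$, and so it is sub-Gaussian under $\nu$ with an absolute constant.

Since $S^2_h(x)=-S^1_h(-x)$ and $\nu=\pi$, the loss $\mathcal L$ is unchanged when the two weights are swapped. It is strictly convex on $\Delta_2$, because

$$f_h^1(0)-f_h^2(0)=2\eta e^{-h-v_h/2}+O(\eta^3)\ne0 .$$

Hence $\Lambda^*=(\frac12,\frac12)$, $\mu_{\Lambda^*}=\nu$ and $\epsilon_1=0$.

### C.2 The Output Is Biased

By the law of large numbers and strict convexity, $\hat\Lambda\to\Lambda^*$ almost surely as $n\to\infty$. By Scheffé's lemma, $Q_{\hat\Lambda}\to Q_{\Lambda^*}$ in total variation.

Put $g_t=(f^1_t+f^2_t)/2$. At the weight $\Lambda^*$, the chain (2) is an Euler-type scheme for

$$dY_u=\big(-Y_u+2g_{T-u}(Y_u)\big)\,du+\sqrt2\,dW_u,\qquad Y_0\sim\pi .$$

The coefficients are Lipschitz in time and space. By the usual Grönwall estimate, the output of the scheme converges in law to $Y_T$ as $h\to0$. Since $|\cos|\le1$, it suffices to prove $\mathbb E\cos Y_T-\mathbb E\cos\xi\ge2c\eta^2$.

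We first expand $g_t$. At $\eta=0$,

$$\partial_\eta^2\Psi=\operatorname{Var}\sin(z+\sqrt v\,\xi)=\tfrac12(1-e^{-2v}\cos2z)-e^{-v}\sin^2z .$$

Odd powers of $\eta$ cancel in $g_t$, so

$$g_t(x)=-\frac{\eta^2}2\,e^{-t}\big(e^{-v_t}-e^{-2v_t}\big)\sin(2e^{-t}x)+O(\eta^4e^{-t}). \tag{8}$$

Let $\varphi$ be smooth and bounded, with bounded derivatives, and let $r\le T$. Itô's formula for $H_{r-u}\varphi(Y_u)$ gives

$$\mathbb E\varphi(Y_r)-\mathbb E\varphi(\xi)=2\int_0^r\mathbb E\big[g_{T-u}(Y_u)\,(H_{r-u}\varphi)'(Y_u)\big]\,du . \tag{9}$$

Since $|(H_t\varphi)'|\le e^{-t}\sup|\varphi'|$ and $g_t=O(\eta^2)$, it follows that

$$\mathbb E\varphi(Y_r)-\mathbb E\varphi(\xi)=O\big(\eta^2\sup|\varphi'|\big). \tag{10}$$

Now take $r=T$ and $\varphi=\cos$ in (9), so that $(H_t\varphi)'(x)=-e^{-t-v_t/2}\sin(e^{-t}x)$. Insert (8), and use (10) to replace $Y_{T-t}$ by $\xi$ in the leading term. The result is

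$$\mathbb E\cos Y_T-\mathbb E\cos\xi=\eta^2\int_0^Te^{-2t-v_t/2}\big(e^{-v_t}-e^{-2v_t}\big)\,\mathbb E\big[\sin(2e^{-t}\xi)\sin(e^{-t}\xi)\big]\,dt+O(\eta^4).$$

The integrand does not depend on $T$ or $\eta$. It is positive for $t>0$, because

$$\mathbb E[\sin(2z\xi)\sin(z\xi)]=\tfrac12\big(e^{-z^2/2}-e^{-9z^2/2}\big)>0\qquad(z\ne0).$$

Let $4c$ be its integral over $[0,1]$. For $T\ge1$ and sufficiently small $\eta$, we obtain $\mathbb E\cos Y_T-\mathbb E\cos\xi\ge2c\eta^2$. ∎
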